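# Finite termination of the Fletcher–Reeves method with inexact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the Fletcher–Reeves (FR) method without restarts can achieve when its stepsizes are chosen well among those allowed by the strong Wolfe conditions, with sufficient decrease constant below 1/2. Let the objective function be uniformly convex with a bounded, Hölder continuous Hessian, and let the Hessian at the minimizer have distinct eigenvalues. We prove that, from every starting point and for every positive line search tolerance, some allowed stepsizes reach the exact minimizer in finitely many iterations. These stepsizes depend on the function, but R-superlinear convergence is attained by an idealized rule that sees only the search lines and a bound on the Hessian. For every positive definite Hessian with a multiple eigenvalue, we give an example in which no allowed stepsizes yield termination or superlinear convergence.

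## 1. Introduction

For the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

the method of Fletcher & Reeves (1964) sets $d_1=-g_1$ and

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,d_k, \tag{1.3}$$

where $g_k=\nabla f(x_k)$. It terminates when a gradient vanishes. Dai & Yuan (1996) studied it under the search conditions

$$f(x_k)-f(x_{k+1})\geqslant-\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$\sigma_1g_k^Td_k\leqslant g_{k+1}^Td_k\leqslant-\sigma_2g_k^Td_k, \tag{1.5}$$

which are the strong Wolfe conditions when $\sigma_1=\sigma_2$. Throughout this paper,

$$0<\delta<\tfrac12,\qquad \delta<\sigma_1<1,\qquad \sigma_2>0. \tag{1.6}$$

We call a step *admissible* if $g_k^Td_k<0$, $\alpha_k>0$ and (1.4)–(1.5) hold. It is *strictly admissible* if all these inequalities are strict.

Extending a theorem of Al-Baali (1985), Dai and Yuan proved that $\sigma_1+\sigma_2\leqslant1$ guarantees descent and global convergence. For the converse they treated the stepsizes as free variables, and showed that if $\sigma_1+\sigma_2>1$, admissible steps can steer the method to an ascent direction. They thus found how much freedom in (1.5) is needed to produce the worst outcome. How much is needed to produce the best one, namely arrival at the exact minimizer?

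Earlier results give little reason to expect this outcome. With restarts and exact searches, conjugate gradient methods converge $n$-step quadratically (Cohen (1972)). Without restarts they can be merely linear, even on a quadratic, once the initial direction is wrong (Crowder & Wolfe (1972)). Powell (1976) showed that linear convergence is then the usual case, and Powell (1977) observed that the FR method can keep a very poor direction for a long time. For recent worst-case bounds with exact searches, see Das Gupta *et al* (2023). Termination on quadratics without exact searches has been obtained by changing the directions (Nazareth (1977), Ansari-Önnestam & Forsgren (2024)). The gradient method also terminates on a quadratic if its stepsizes are the reciprocals of the eigenvalues, but such steps need not even decrease $f$.

In this paper we leave (1.2)–(1.5) unchanged and show that any positive amount of freedom is enough. The results are as follows.

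- On a strictly convex quadratic, from an arbitrary downhill direction, termination can be achieved if and only if the projections of the gradient and the direction on each eigenspace are linearly dependent (Corollary 2.5 and Lemma 4.2).
- Let the Hessian be Hölder continuous at a local minimizer, and positive definite there with distinct eigenvalues. Then termination can be achieved from every nearby point and every downhill direction (Theorem 3.3). If $f$ is also uniformly convex with bounded Hessian, it can be achieved from every starting point (Corollary 3.4).
- For these uniformly convex functions, a single rule gives termination or R-superlinear convergence. It uses only a bound on the Hessian and values of $f$ and $\nabla f$ on the search lines (Theorem 3.5).
- The condition on the eigenvalues cannot be weakened (Theorem 4.1). Multiple eigenvalues, which help the linear conjugate gradient method, are the obstruction here.

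We know of no earlier result giving termination or superlinear convergence of the unrestarted FR method on a general class of nonquadratic functions. Our results concern exact arithmetic, and we do not propose them as a practical algorithm.

Shifts and stepsizes have been viewed as controls by Jordan & Helmke (2002) and Jordan (2008), among others. The principle that accessibility and recurrence together give controllability is also known; see Lobry (1974), and Albertini & Sontag (1993) for related results in discrete time. Our work consists in establishing both properties for the FR iteration within the limits (1.5), and in passing from quadratics to general functions.

## 2. Sufficient conditions for quadratic functions

Put $u_k=d_k/\|g_k\|^2$ and $a_k=\alpha_k\|g_k\|^2$. Then (1.2)–(1.3) become

$$x_{k+1}=x_k+a_ku_k,\qquad u_{k+1}=u_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{2.1}$$

We call $z_k=(x_k,u_k)$ the *state* and, from now on, $a_k$ the stepsize. The recursion (2.1) may be started at any state. As in Dai & Yuan (1996), we use $\rho_k=-g_k^Tu_k$. With $s_k=g_{k+1}^Tu_k/g_k^Tu_k$, we have

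$$\rho_{k+1}=1+s_k\rho_k. \tag{2.2}$$

Descent means $\rho_k>0$, condition (1.5) means $-\sigma_2\leqslant s_k\leqslant\sigma_1$, and an exact step has $s_k=0$.

In this section the objective function is $q(x)=\frac12x^TAx$, with $A$ symmetric and positive definite. Then

$$a_k=\frac{(1-s_k)\rho_k}{u_k^TAu_k},\qquad q(x_k)-q(x_{k+1})=\tfrac12(1+s_k)a_k\rho_k. \tag{2.3}$$

Since $\delta<\frac12$, every step with $\rho_k>0$ and $0\leqslant s_k<\sigma_1$ is strictly admissible.

Up to and including Theorem 2.4, we assume that $n\geqslant2$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_i$. Components of vectors carry superscripts. Define

$$\Omega=\{(x,u):(x^{(i)},u^{(i)})\neq(0,0)\text{ for every }i\},$$

$$E_a(x,u)=(x+au,u),\qquad K_m(x,u)=\Big(x,\;u-m\frac{Ax}{\|Ax\|^2}\Big)\quad(x\ne0).$$

Both maps preserve $\Omega$, and one FR step is $K_1E_a$. We begin with a linear analogue.

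**LEMMA 2.1** Let $M=\operatorname{diag}(\mu_1,\dots,\mu_n)$, where the $\mu_i$ are distinct and nonzero, and let $F_b(x,u)=(x,u-bMx)$. Consider the products

$$F_{b_N}E_{a_N}\cdots F_{b_1}E_{a_1}. \tag{2.4}$$

(i) Any point of $\Omega$ is mapped to any other by some product.

(ii) For some product and every $z\in\Omega$, the derivative of the image of $z$ with respect to $(a_1,\dots,a_N)$ has rank $2n$.

*Proof.* The products form a subgroup of $G=SL_2(\mathbb R)^n$, whose $i$th factor acts on $(x^{(i)},u^{(i)})$. Let $P_i$ and $Q_i$ be the upper and lower elementary nilpotent matrices of that factor. The generators of $E_a$ and $F_{-b}$ are $P=\sum P_i$ and $Q=\sum\mu_iQ_i$. Bracketing them $j$ times with $[P,Q]$ gives

$$\sum_i(2\mu_i)^jP_i\qquad\text{and}\qquad\sum_i(-2\mu_i)^j\mu_iQ_i .$$

By Vandermonde's determinant, $P$ and $Q$ generate the Lie algebra of $G$. As $G$ is connected, their one-parameter subgroups generate $G$ (see Jurdjevic & Sussmann (1972)). Since $G$ is transitive on $\Omega$, this proves (i).

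The elements $\gamma^{-1}P\gamma$, $\gamma\in G$, span an ideal with a nonzero component in every simple factor. Hence they span the Lie algebra, and we may choose a basis $\gamma_j^{-1}P\gamma_j$, $1\leqslant j\leqslant3n$. Form a product $\gamma$ in which every $\gamma_j$ occurs as a partial product, read from the right, and is followed by a factor $E_a$. The derivative of $\gamma z$ with respect to that parameter $a$ is $\gamma\,(\gamma_j^{-1}P\gamma_j)z$. For $z\in\Omega$ these vectors span $\mathbb R^{2n}$. □

In the FR method the coefficient of the gradient is not free. We recover this freedom by means of steps of length zero, which also occur in Section 2 of Dai & Yuan (1996). They serve only to show that a certain rational function is not identically zero.

**LEMMA 2.2** Let $z\in\Omega$ and $\epsilon\in\{1,-1\}$. For some $N$, the map

$$(a_1,\dots,a_N)\mapsto K_\epsilon E_{a_N}\cdots K_\epsilon E_{a_1}z \tag{2.5}$$

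is defined and has rank $2n$ on a dense open subset of $\mathbb R^N$.

*Proof.* Write $W(a,m)=K_{m_N}E_{a_N}\cdots K_{m_1}E_{a_1}$, where $a$ and $m$ are real vectors. Ranks always refer to derivatives with respect to $a$.

First we find $z^*\in\Omega$ and $a,m$ for which $W(a,m)z^*$ has rank $2n$. Let $T_\eta=\operatorname{diag}(1,\eta,\dots,\eta)$ act on both $x$ and $u$. Define $K_m^\eta$ by replacing the denominator in $K_m$ by $\|AT_\eta x\|^2$, and define $W^\eta$ accordingly. For $\eta\ne0$,

$$W(a,m)\,T_\eta=T_\eta\,W^\eta(a,m). \tag{2.6}$$

For $\eta=0$ we use, on the set $x^{(1)}\neq0$, the coordinates

$$\xi^{(1)}=\frac1{x^{(1)}},\quad \pi^{(1)}=-u^{(1)},\qquad \xi^{(i)}=\frac{x^{(i)}}{x^{(1)}},\quad \pi^{(i)}=x^{(1)}u^{(i)}-x^{(i)}u^{(1)}\quad(i\geqslant2).$$

Substitution shows that $E_a$ becomes $E_{\tilde a}$, where $\tilde a=a/\big(x^{(1)}(x^{(1)}+au^{(1)})\big)$. It also shows that $K_m^0$ becomes the linear map $F_m$, with

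$$\mu_1=-\frac1{\lambda_1},\qquad \mu_i=\frac{\lambda_i-\lambda_1}{\lambda_1^2}\quad(i\geqslant2).$$

These numbers are distinct and nonzero.

Take $(\xi,\pi)\in\Omega$ with $\xi^{(1)}\ne0$. It corresponds to a point $z^0\in\Omega$. Apply to $(\xi,\pi)$ the product of Lemma 2.1(ii), with parameters $\tilde a$ and $m$. At each stage, at most one value of $\tilde a_j$ makes $\xi^{(1)}$ vanish, so a small perturbation avoids all such values and keeps the rank. Then $a$ is locally a smooth function of $\tilde a$, and the chain rule shows that $W^0(a,m)z^0$ has rank $2n$. By continuity, so has $W^\eta(a,m)z^0$ for small $\eta\neq0$. In view of (2.6), we may take $z^*=T_\eta z^0$.

Next, Lemma 2.1(i) with $M=A$ gives a product (2.4) that maps $z$ to $z^*$. Perturb its parameters $a_j$ slightly so that $x\ne0$ whenever a factor $F_b$ is applied. That factor then acts as $K_m$ with $m=b\|Ax\|^2$. Following this product by the one found above, we obtain real vectors $a,m$ for which $W(a,m)z$ is defined and has rank $2n$.

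All the denominators and Jacobian minors involved are rational in $(a,m)$. So there is a nonzero polynomial in $(a,m)$ outside whose zero set $W(a,m)z$ is defined and has rank $2n$. This polynomial is nonzero at some point where every $\epsilon m_j$ is a positive integer. At such a point,

$$K_{m_j}=K_\epsilon E_0K_\epsilon\cdots E_0K_\epsilon .$$

Therefore a map (2.5) has rank $2n$ at one point. Being rational, it has rank $2n$ on a dense open set. □

We now return to admissible steps. Put $\rho(x,u)=-x^TAu$ and

$$U=\{z\in\Omega:1<\rho(z)<1+\sigma_1\}.$$

This open set is connected. Indeed, $\{1<\rho<1+\sigma_1\}$ is a bundle with convex fibres over the connected set $\{u\neq0\}$, and $U$ is obtained from it by removing finitely many subspaces of codimension two. Define

$$D_\tau(x,u)=\Big(x+\frac{\tau u}{u^TAu},\,u\Big),\qquad S_c(x,u)=(cx,u/c)\quad(c>0),\qquad \Psi=K_1D_1 .$$

The map $D_\tau$ decreases $\rho$ by $\tau$, the map $K_m$ increases it by $m$, and both commute with $S_c$. Since $\rho\ne0$ implies $x\neq0$ and $u\ne0$, the map $\Psi$ is a diffeomorphism of $U$, with inverse $D_{-1}K_{-1}$.

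**LEMMA 2.3** Let $R\subset U$ be open and invariant under every $S_c$. If $\Psi R\subset R$, then $\Psi R$ is dense in $R$.

*Proof.* We claim that $\Psi$ preserves

$$H(x,u)=(x^TAx)\|u\|^2+(2\rho-1)\,x^Tu . \tag{2.7}$$

Let $(x_+,u_+)=\Psi(x,u)$, $a=1/u^TAu$ and $b=1/\|Ax_+\|^2$. The number $w=2\rho-1$ is the same at the two states, and

$$x_+^TAx_+=x^TAx-wa,\qquad \|u_+\|^2=\|u\|^2+wb,$$

$$x_+^Tu_+=x^Tu+a\|u\|^2-b\,x_+^TAx_+ .$$

The claim follows.

The maps $D_1$ and $K_1$ are shears, so $\Psi$ preserves Lebesgue measure. In the coordinates $r=\|u\|$, $y=rx$, $e=u/r$, this measure is $dy\,de\,dr/r$, and $S_c$ only rescales $r$. Hence $\Psi$ induces a map of the variables $(y,e)$ that preserves $dy\,de$. We regard $R$ as a set in these variables. On $U$,

$$H=y^TAy+(2\rho-1)y^Te\geqslant\lambda_{\min}\|y\|^2-3\|y\|,$$

so $\{H<C\}$ has finite measure for every $C$. The set $R\cap\{H<C\}$ contains its image, and the two have the same finite measure. Thus $R\setminus\Psi R$ has measure zero. □

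The next theorem says that, apart from scale, the stepsizes control the whole state.

**THEOREM 2.4** For any $z,z'\in U$, there is a finite sequence of strictly admissible steps from $z$ to $S_cz'$, for some $c>0$, at which the derivative of the final state with respect to the stepsizes has rank $2n$.

*Proof.* A *path* is a finite sequence of FR steps whose states all lie in $U$. By (2.2), its steps have $0<s_k<\sigma_1$, so they are strictly admissible. The possible steps of a path from a state $w$ are exactly

$$w\mapsto\Psi D_\tau w,\qquad\text{where }D_\tau w\in U. \tag{2.8}$$

The maps $S_c$ take paths to paths. Call a path *regular* if it satisfies the rank condition. For every $N$, the stepsizes of the $N$-step paths from a given point form a nonempty open set. By Lemma 2.2, a regular path therefore starts at every point of $U$.

Let $R$ consist of the end points of regular paths from $z$, together with their images under all $S_c$. It is nonempty and open. Because $K_1E_a$ is a local diffeomorphism, adding a step to a regular path leaves it regular. So $R$ is invariant under (2.8).

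Let $B$ be the closure of $R$ in $U$. Lemma 2.3 gives $\Psi B=B$. If $w\in B$ and $D_\tau w\in U$, then $\Psi D_\tau w\in B$ by continuity, and hence $D_\tau w\in B$. The same holds for $-\tau$. Thus the local homeomorphisms (2.8) preserve both $B$ and $U\setminus B$, and so they preserve the boundary of $B$ in $U$.

If this boundary contained a point, it would contain the end points of all paths from that point, and hence an open set. This is impossible for the boundary of a closed set. Since $U$ is connected, $B=U$.

Finally, apply Lemma 2.2 with $\epsilon=-1$ at $K_{-1}z'$. For some $N$, the map

$$a\mapsto E_{a_N}K_{-1}\cdots E_{a_1}K_{-1}z'$$

has rank $2n$ on a dense open set. Its value is the state from which the stepsizes $-a_N,\dots,-a_1$ lead to $z'$. These steps form a path for a nonempty open set of vectors $a$, because $\Psi^{-1}$ maps $U$ to $U$. So the initial states of paths ending at $z'$ include a nonempty open set. This set meets the dense set $R$, and we join the two paths after scaling the second. □

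**COROLLARY 2.5** Let $A$ be any symmetric positive definite matrix, and let $-x^TAu>0$. Suppose that the projections of $x$ and $u$ on each eigenspace of $A$ are linearly dependent. Let $V$ be the smallest $A$-invariant subspace containing $x$ and $u$. Then a finite sequence of strictly admissible steps from $(x,u)$ stays in $V$ and ends at the minimizer $0$. It can be chosen so that the derivative of the last iterate with respect to the stepsizes has range $V$.

*Proof.* All iterates and directions lie in $V$, so we may assume that $V=\mathbb R^n$. The eigenvalues are then distinct, and $(x,u)\in\Omega$ in a basis of eigenvectors. If $n=1$, one exact step suffices.

If $n\geqslant2$, a step with small $s>0$ enters $U$. Let $v=(1,\dots,1)^T$, and choose $\tau>0$ so that $z'=(-\tau v,v)\in U$. Theorem 2.4 leads to some $S_cz'$, from which an exact step reaches $0$. The last assertion holds because $(x,u)\mapsto x+au$ is a surjective linear map. □

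## 3. Sufficient conditions for general functions

The results of this section use the following hypotheses.

**Assumptions 3.1** (1) $f$ is continuously differentiable, and is twice continuously differentiable near a stationary point $x^*$ at which $A=\nabla^2f(x^*)$ is positive definite. (2) $\|\nabla^2f(x)-A\|=O(\|x-x^*\|^\nu)$ as $x\to x^*$, for some $\nu\in(0,1]$. (3) The eigenvalues of $A$ are distinct.

In the proofs we take $x^*=0$ and $f(x^*)=0$, and write $f_k=f(x_k)$. The first lemma, which does not need (3), shows that exact searches keep the state bounded up to scale.

**LEMMA 3.2** Under Assumptions 3.1(1)–(2), there are a neighbourhood $\mathcal N$ of $x^*$ and a constant $C$ with the following property. Let $x_{k_0}\in\mathcal N$ and $\rho_{k_0}>0$, and from then on let each step minimize $f$ on the part of the search line in $\mathcal N$. These steps are exact and admissible, and as long as $g_k\neq0$,

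$$\|g_k\|\,\|u_k\|\leqslant C\,(1+\|g_{k_0}\|\,\|u_{k_0}\|),\qquad k\geqslant k_0. \tag{3.1}$$

The iterates either reach $x^*$ or converge to it.

*Proof.* Choose $\gamma>0$ with $(1-\gamma)/(1+\gamma)>2\delta$, and a closed ball about $0$ on which $(1-\gamma)A\preceq\nabla^2f\preceq(1+\gamma)A$. Let $\mathcal N$ be the part of the ball where $f$ is less than its minimum on the boundary. This set is open and convex, and the minimizing steps are exact. On $\mathcal N$, the quantities $f(x)$, $\|x\|^2$ and $\|\nabla f(x)\|^2$ are within constant factors of each other. Below, $C$ denotes various constants independent of the initial state.

Let $p_k=a_ku_k$. Since $g_{k+1}^Tp_k=0$, each of the two numbers

$$a_k\rho_k=(g_{k+1}-g_k)^Tp_k\qquad\text{and}\qquad2(f_k-f_{k+1}) \tag{3.2}$$

equals $p_k^T\nabla^2f\,p_k$, with the Hessian evaluated at some point of the step. The choice of $\gamma$ therefore gives (1.4).

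Put $t_k=\|u_k\|^2$, so that $t_{k+1}=t_k+1/\|g_{k+1}\|^2$. For $k>k_0$ we have $\rho_k=1$, and (3.2) yields

$$C^{-1}\leqslant a_kt_k\leqslant C,\qquad (f_k-f_{k+1})\,t_k\geqslant C^{-1},\qquad t_k\,|a_k-2(f_k-f_{k+1})|\leqslant Cf_k^{\nu/2}. \tag{3.3}$$

Choose $C_0$, independent of the initial state, so that $|x_k^Tu_k|\leqslant f_kt_k+C_0$. By analogy with (2.7), set $H_k=2f_kt_k+x_k^Tu_k+C_0$. Then $f_kt_k\leqslant H_k\leqslant3f_kt_k+2C_0$, and

$$H_{k+1}-H_k=t_k\big(a_k-2(f_k-f_{k+1})\big)+\frac{2f_{k+1}-g_{k+1}^Tx_{k+1}}{\|g_{k+1}\|^2}\leqslant Cf_k^{\nu/2}.$$

The middle inequality of (3.3) gives $1\leqslant CH_k(f_k-f_{k+1})/f_k$. Hence

$$H_{k+1}\leqslant H_k\big(1+Cf_k^{\nu/2-1}(f_k-f_{k+1})\big),\qquad k>k_0.$$

Because

$$\sum_{k>k_0}f_k^{\nu/2-1}(f_k-f_{k+1})\leqslant\int_0^{f_{k_0}}s^{\nu/2-1}\,ds\leqslant C,$$

we obtain $f_kt_k\leqslant CH_{k_0+1}\leqslant C(1+f_{k_0}t_{k_0})$, which proves (3.1). Now (3.3) bounds $(f_k-f_{k+1})/f_k$ away from zero, so $f_k\to0$. □

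We shall compare $f$ with $q$ by rescaling. Let $f^{[r]}(x)=f(rx)/r^2$. A step on $f$ from $z$ with stepsize $r^2a$ corresponds, under $S_{1/r}$, to a step on $f^{[r]}$ with stepsize $a$. One is admissible if and only if the other is. As $r\to0$, $f^{[r]}\to q$ in $C^2$ on bounded sets.

Corollary 2.5 gives control only within $V$, and a perturbation may leave an error outside $V$. We deal with this by using that error to enlarge $V$.

**THEOREM 3.3** Suppose that Assumptions 3.1 hold. From every state with $x_{k_0}\in\mathcal N$ and $g_{k_0}^Td_{k_0}<0$, some finite sequence of admissible FR steps ends at $x^*$.

*Proof.* Suppose that no such sequence exists. Call $z=(x,u)$ a *limit state* if $-x^TAu>0$ and

$$z=\lim_{j\to\infty}S_{1/r_j}z^j,$$

where $r_j\to0$ and every $z^j$ can be reached from $z_{k_0}$ by admissible steps. Limit states exist: take the exact steps of Lemma 3.2, scale by $r=\|g_k\|$, and use (3.1) to extract a convergent subsequence. Its limit has $-x^TAu=1$.

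Choose a limit state for which the subspace $V$ of Corollary 2.5 has the largest dimension. That corollary applies because the eigenvalues are distinct. Let $\bar a$ be the stepsize vector it provides, and let $X(a)\in V$ be the last iterate on $q$. Restrict $a$ to an affine space through $\bar a$, of dimension $\dim V$, on which $X'(\bar a)$ is an isomorphism onto $V$.

Let $X_j(a)$ be the last iterate on $f^{[r_j]}$ from $S_{1/r_j}z^j$. On $q$ the steps are strictly admissible, and only the last gradient vanishes. So there is a fixed ball about $\bar a$ on which, for large $j$, the steps on $f^{[r_j]}$ are admissible and $X_j\to X$ in $C^1$.

Let $\Pi$ be the orthogonal projection on $V$. By the inverse function theorem, there are $a^j\to\bar a$ with $\Pi X_j(a^j)=0$. The numbers $\eta_j=\|X_j(a^j)\|$ tend to zero, and by our supposition they are positive. Passing to a subsequence, we may assume that $X_j(a^j)/\eta_j$ tends to a unit vector $h\perp V$.

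The space $V$ is spanned by eigenvectors of $A$. Take $v\in V$ with a nonzero component along each of them, and solve $X'(\bar a)p=v$. Convergence in $C^1$ gives

$$y_j:=\frac{X_j(a^j+\eta_jp)}{\eta_j}\longrightarrow y:=h+v .$$

The stepsizes $a^j+\eta_jp$ are admissible for large $j$, and the directions $u^j$ used in their last step are bounded. After a further scaling by $S_{1/\eta_j}$, the final state is

$$\Big(y_j,\;\eta_ju^j-\frac{\nabla f^{[r_j\eta_j]}(y_j)}{\|\nabla f^{[r_j\eta_j]}(y_j)\|^2}\Big)\longrightarrow\Big(y,\,-\frac{Ay}{\|Ay\|^2}\Big).$$

This is a limit state. Since the eigenvalues are distinct, its invariant subspace contains both $V$ and $h$, which contradicts the choice of $V$. □

We call $f$ *uniformly convex* if it is twice continuously differentiable and $lI\preceq\nabla^2f\preceq LI$ on $\mathbb R^n$, where $l>0$. For such $f$, the step with $s_k=\delta$ along a descent direction exists, and it is admissible by convexity.

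We use the following result of Dai & Yuan (1996, Lemma 2.4 and inequality (2.20)). Let $f$ be bounded below with Lipschitz continuous gradient, and let $\sigma_1+\sigma_2\leqslant1$. Then admissible FR steps from $d_1=-g_1$ always produce descent directions, and either the method terminates or $\liminf\|g_k\|=0$. For uniformly convex $f$, the latter implies $x_k\to x^*$, because $f_k$ decreases.

**COROLLARY 3.4** Let $f$ be uniformly convex and satisfy Assumptions 3.1. For every $x_1$, there are admissible stepsizes with which the FR method terminates at $x^*$. If $\sigma_1+\sigma_2\leqslant1$, then every finite sequence of admissible steps from $d_1=-g_1$ can be continued to such a termination.

*Proof.* If $\sigma_1+\sigma_2\leqslant1$, any admissible continuation terminates or enters $\mathcal N$ with a descent direction, and Theorem 3.3 applies. In general, replace $\sigma_2$ by $\min\{\sigma_2,1-\sigma_1\}$. □

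These stepsizes are chosen with full knowledge of $f$. Superlinear convergence needs much less.

**THEOREM 3.5** Given $n$, $L$ and the constants (1.6), there is a stepsize rule that uses only values of $f$ and $\nabla f$ on the current and previous search lines, and has the following property. Let $f$ be uniformly convex with $\nabla^2f\preceq LI$, and let Assumptions 3.1 hold. Then, for every $x_1$, all the steps are admissible, and the FR method either terminates or gives

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0. \tag{3.4}$$

*Proof.* We may again assume that $\sigma_1+\sigma_2\leqslant1$. A *default step* is the exact step if that is admissible, and otherwise the step with $s_k=\delta$. The rule works in cycles. For a cycle beginning at iteration $k$, put

$$r=\|g_k\|,\qquad\omega=\frac1{1+|\log r|},\qquad m=2n+1 .$$

The cycle starts with $m$ default steps. Let $\mathcal F$ be the set of $C^2$ functions $\varphi$ such that

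$$\|\nabla^2\varphi\|\leqslant L,\qquad\nabla\varphi(x_j)=g_j\quad(k\leqslant j\leqslant k+m),$$

$$\|\nabla^2\varphi(x)-\nabla^2\varphi(x_k)\|\leqslant\omega\quad\text{whenever }\|x-x_k\|\leqslant r/\omega .$$

A *plan* is a list of $N$ stepsizes, $0\leqslant N\leqslant k$, such that for every $\varphi\in\mathcal F$ the corresponding FR steps on $\varphi$ from $z_{k+m}$ are admissible and, if $N\geqslant1$, satisfy

$$\|g_{k+m+N}\|\,\|u_{k+m+N-1}\|\leqslant1. \tag{3.5}$$

Its *value* is the supremum over $\mathcal F$ of $(\|g_{k+m+N}\|/r)^{1/(m+N)}$. The empty list is always a plan, and the rule selects it if $\mathcal F$ is empty. Otherwise the rule selects a plan whose value is within $\omega$ of the infimum. It then carries out the plan, which ends the cycle. If a planned step turns out to be inadmissible for $f$, that step is not taken and the cycle ends at once.

Suppose that the method does not terminate. All steps taken are admissible, so $x_k\to0$. In all sufficiently late cycles the default steps are therefore exact. Moreover $f\in\mathcal F$, because $(r/\omega)^\nu=o(\omega)$, and so the plans are completed. By (3.5), a completed nonempty plan leaves $\|g\|\,\|u\|\leqslant2$. Lemma 3.2 now shows that $\|g_j\|\,\|u_j\|$, $k\leqslant j\leqslant k+m$, is bounded uniformly over the cycles.

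We claim that the infimum of the values tends to zero. It is enough to show that every subsequence of cycles has a further subsequence on which this holds. If $\|g_{k+m}\|/r\to0$ along a further subsequence, the empty plan suffices. Otherwise, since $f_j$ decreases, all the ratios $\|g_j\|/r$, $k\leqslant j\leqslant k+m$, are bounded above and away from zero. We may then assume that

$$S_{1/r}z_{k+j}\to(\bar x_j,\bar u_j),\qquad1\leqslant j\leqslant m .$$

The limits are consecutive states of exact steps on $q$, with $\bar x_j\ne0$, $\rho=1$ and stepsizes $\bar a_j>0$. For $j\geqslant2$, the vector $A\bar x_j$ is a multiple of $\bar u_j-\bar u_{j-1}$. Since $\bar a_jA\bar u_j=A\bar x_{j+1}-A\bar x_j$, it follows that

$$A\bar u_j\in\operatorname{span}\{\bar u_{j-1},\bar u_j,\bar u_{j+1}\},\qquad2\leqslant j\leqslant2n. \tag{3.6}$$

Let $V'$ be the smallest $A$-invariant subspace containing $\bar u_n$ and $\bar u_{n+1}$. Applying (3.6) up to $n-1$ times shows that $V'\subset\operatorname{span}\{\bar u_1,\dots,\bar u_{2n}\}$. Also $V'$ contains $\bar x_{n+1}$, and hence $\bar x_m$ and $\bar u_m$. Consequently $V'$ lies in the affine hull of $\bar x_1,\dots,\bar x_m$.

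Corollary 2.5 gives strictly admissible stepsizes $\hat a_1,\dots,\hat a_N$ on $q$ that lead from $(\bar x_m,\bar u_m)$ to $0$ within $V'$. Now pick any $\varphi\in\mathcal F$ in each cycle of the subsequence. By the definition of $\mathcal F$, a further subsequence of the maps $x\mapsto\nabla\varphi(rx)/r$ converges, uniformly on bounded sets, to an affine map. This map agrees with $x\mapsto Ax$ at $\bar x_1,\dots,\bar x_m$, and therefore on $V'$. Thus the stepsizes $r^2\hat a_1,\dots,r^2\hat a_N$ are eventually admissible for $\varphi$. They give $\|g_{k+m+N}\|/r\to0$, while $r\|u_{k+m+N-1}\|$ stays bounded. As the functions $\varphi$ were arbitrary, these statements hold uniformly over $\mathcal F$. The stepsizes therefore form plans whose values tend to zero, and the claim is proved.

Hence a late cycle of length $\ell$ multiplies the gradient norm by at most $\theta^\ell$, where $\theta\to0$ as the cycles proceed. This gives (3.4) along the first iterations of the cycles. For an iteration $j$ in the cycle beginning at $k$, we have $j\leqslant2k+m$ and $f_j\leqslant f_k$. So (3.4) holds for the whole sequence. □

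## 4. Necessary conditions

Section 3 relies on distinct eigenvalues and on inexact searches. We now show that neither can be dispensed with.

**THEOREM 4.1** Let $A$ be symmetric and positive definite with a multiple eigenvalue, and let the constants (1.6) be given. There is a uniformly convex $C^\infty$ function $f$, equal to $\frac12x^TAx$ near its minimizer $0$, and there is a nonempty open set of starting points, with the following property. For each $x_1$ in that set there are $c,\theta>0$ such that every choice of admissible stepsizes gives

$$\|g_k\|\geqslant c\,\theta^k\qquad\text{for all }k. \tag{4.1}$$

The obstruction is a conserved angular momentum. Ryu (2026) uses a similar idea for the Nesterov flow, where angular momentum is created in an outer region and conserved in an inner one. Altering a quadratic away from its minimizer in order to supply a bad direction is also a known device; see, for example, Kuruzov *et al* (2026).

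We first note that (4.1) follows from a bound

$$\|g_{k+1}\|\,\|u_k\|\geqslant\gamma>0\qquad\text{for all }k. \tag{4.2}$$

Indeed, (2.1) and (4.2) give $\|u_{k+1}\|\leqslant(1+1/\gamma)\|u_k\|$, and so $\|g_{k+1}\|\geqslant\gamma\|u_1\|^{-1}(1+1/\gamma)^{1-k}$.

**LEMMA 4.2** Consider (2.1) on $q$. If the projections of $x_1$ and $u_1$ on some eigenspace of $A$ are linearly independent, then (4.1) holds, with the same $c$ and $\theta$ for all real stepsizes.

*Proof.* Let $v,w$ be an orthonormal basis of the plane spanned by the two projections, and put

$$J(x,u)=(v^Tx)(w^Tu)-(w^Tx)(v^Tu). \tag{4.3}$$

The maps $E_a$ preserve $J$. So does $K_1$, because $v$ and $w$ belong to the same eigenvalue. Hence $\|x_{k+1}\|\,\|u_k\|\geqslant|J(x_1,u_1)|>0$, which gives (4.2). □

*Proof of Theorem 4.1.* Let $v,w$ be orthonormal eigenvectors for the same eigenvalue $\lambda$. If $\nabla^2f\preceq2A$, then (1.5) forces $\alpha_1\geqslant(1-\sigma_1)/(2\lambda_{\max})$. If also $\|g_1\|\geqslant\lambda/2$, then (1.4) gives

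$$f(x_1)-f(x_2)\geqslant\Delta:=\frac{\delta(1-\sigma_1)\lambda^2}{8\lambda_{\max}}. \tag{4.4}$$

Choose an open ball $\mathcal B$ about $v$, not containing $0$, on which the oscillation of $q$ is less than $\Delta$. Let $\psi$ be a smooth function with compact support in $\mathcal B$ and $\nabla\psi(v)=w$. Set $f=q+\varepsilon\psi$. We take $\varepsilon>0$ so small that $\frac12A\preceq\nabla^2f\preceq2A$ and the oscillation of $f$ on $\mathcal B$ is less than $\Delta$.

For $x_1=v$ we have $g_1=\lambda v+\varepsilon w$ and $J(x_1,u_1)=-\varepsilon/(\lambda^2+\varepsilon^2)$. So $\|g_1\|\geqslant\lambda/2$ and $J(x_1,u_1)\ne0$ for all $x_1$ near $v$. By (4.4) and the monotonicity of $f(x_k)$, no later iterate lies in $\mathcal B$. The states are therefore those of (2.1) on $q$ from $(x_1,u_1)$, and Lemma 4.2 applies. □

The last lemma shows what happens as the line search becomes exact. Let

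$$H_0(x,u)=(x^TAx)\|u\|^2+x^Tu .$$

If $n\geqslant2$, this is nonzero at almost every state with $\rho=1$.

**LEMMA 4.3** Consider (2.1) on $q$, with $\rho_1=1$ and $H_0(x_1,u_1)\neq0$. Exact searches give (4.1). If $|s_k|\leqslant\sigma$ for all $k$, where $0<\sigma\leqslant\frac13$, and the method terminates after $N$ steps, then

$$N\geqslant\frac{\lambda_{\min}\,|H_0(x_1,u_1)|}{9\sigma}. \tag{4.5}$$

*Proof.* Put $\varepsilon_1=0$ and $\varepsilon_{k+1}=s_k\rho_k$, so that $\rho_k=1+\varepsilon_k$. By induction, $|\varepsilon_k|\leqslant\sigma/(1-\sigma)\leqslant3\sigma/2$. From (2.1) and (2.3),

$$H_0(x_{k+1},u_k)-H_0(x_k,u_k)=-(\varepsilon_k+\varepsilon_{k+1})\,a_k\|u_k\|^2, \tag{4.6}$$

$$H_0(x_{k+1},u_{k+1})-H_0(x_{k+1},u_k)=2\varepsilon_{k+1}\frac{x_{k+1}^TAx_{k+1}}{\|Ax_{k+1}\|^2}\qquad(x_{k+1}\neq0). \tag{4.7}$$

With exact searches both differences vanish. Then $\|x_{k+1}\|\,\|u_k\|$ is bounded away from zero, and (4.2) holds.

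In general, $0<a_ku_k^TAu_k=1+\varepsilon_k-\varepsilon_{k+1}\leqslant2$. So one iteration changes $H_0$ by at most $9\sigma/\lambda_{\min}$. Since $H_0(0,u)=0$, we obtain (4.5). □

Exact searches can also give (4.1) from the standard start $d_1=-g_1$, for any $A$ that is not a multiple of the identity. Let $x_1\ne0$ not be an eigenvector, and let $x_2\neq0$ be the result of an exact steepest descent step on $q$. Here $H_0(x_1,u_1)=0$, so $H_0(x_2,u_1)=0$ by (4.6). Now add to $q$ a small smooth function, supported near $x_1$, that multiplies $g_1$ by $1+\varepsilon$ and preserves uniform convexity. This leaves $x_2$ unchanged and divides $u_1$ by $1+\varepsilon$. The two terms of $H_0(x_2,u_1)$ then no longer cancel, so by (4.7), Lemma 4.3 applies from the second iteration on.

Corollary 3.4 and Theorem 4.1 answer the question of Section 1. Fix a positive definite matrix $A$ and any constants (1.6), and consider the uniformly convex functions satisfying Assumptions 3.1(1)–(2) with Hessian $A$ at the minimizer. Admissible steps can make the FR method terminate for every such function and every starting point if and only if the eigenvalues of $A$ are distinct. A smaller tolerance does not affect this conclusion, although by (4.5) it can force more iterations. Our proof uses recurrence and gives no upper bound on their number, and we do not know whether $O(1/\sigma)$ iterations are enough.
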